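# Air-Grid: The Optimal Cost of Over-the-Air Aggregation Across Unsynchronized Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation (AirComp) adds the models of any number of synchronized workers in one channel use per parameter. Grouping asynchronous federated learning synchronizes workers only within groups. Each of the $M$ groups gets its own transmission, which multiplies the cost by $M$. We determine how much of this factor coding can remove. For large groups whose time offsets are unknown to the transmitters, the optimal number of channel uses per parameter is $\Theta(M/\ln M)$. The lower bound holds for arbitrary nonlinear encoders, which may differ between workers, and for a server that knows every offset. For deterministic encoders, its hypotheses put no upper limit on the model size. The main tool is an entropy argument that extends a sampling property of linear subspaces to arbitrary codebooks. The matching upper bound comes from Air-Grid, a linear code that aligns all groups for all real offsets at once. Serving one group at a time is therefore suboptimal, but only by a factor of order $\ln M$.

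## I. Introduction

In federated learning (FL), a server repeatedly needs the sum of the workers' model vectors. A wireless channel adds simultaneous signals, so AirComp delivers this sum in a time that does not grow with the number of workers [2], [3]. The signals must arrive together, which is hard to arrange when workers finish training at different times.

Ma *et al.* [1] resolve this conflict with Air-FedGA. Workers form groups, each group is synchronized internally, and different groups transmit separately. The design rests on the premise that superposition is useful only among synchronized transmitters. This premise is evident for uncoded transmission. For coded transmission, there are three reasons to doubt it.

1. **Asynchrony is often free.** It need not reduce the capacity of a multiple access channel [6], or the rate of compute-and-forward [7].
2. **The server knows the offsets.** It can estimate them from pilots and adapt its decoder.
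3. **Codes need not be linear.** Counting dimensions says nothing about lattice, digital or energy-based schemes.

If some code could merge $M$ unsynchronized groups at little cost, a system could use many groups and keep most of the latency advantage of AirComp. We show that no such code exists when the groups are large. We also show that the premise is not exactly true, since an unbounded gain over separate transmission remains available.

**Table I. Cost of obtaining the sum over $M$ groups.**

| Mechanism | Synchronization | Channel uses per parameter |
|---|---|---|
| Synchronous AirComp [3] | all workers | $O(1)$ |
| One group at a time [1] | within groups | $O(M)$ |
| Blind recovery [9], one delay per group | within groups | $O(M)$ |
| **Air-Grid (Theorem 2)** | within groups | $O(M/\ln M)$ |
| **Every code (Corollary 1)** | within groups | $\Omega(M/\ln M)$ |

Our contributions are the following.

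- We prove the lower bound $\Omega(M/\ln M)$ for nonlinear codes when each group has $\exp(C\ln^2M)$ workers. Groups of polynomial size already force the cost $M^{1-\varepsilon}$.
- We deduce that $N$ fully asynchronous workers need $N^{\Omega(1)}$ channel uses per parameter.
- We construct a code of cost $O(M/\ln M)$ for groups of any size. Its error does not grow with the number of workers in a group.

Section II discusses earlier work, and Section III gives the model. Section IV proves the lower bound. Section V describes Air-Grid, and Section VI analyzes it. Section VII concludes.

## II. Related Works

### A. Asynchronous and Grouped Federated Learning

Asynchronous FL [4] and speed-based tiers [5] reduce the time spent waiting for slow workers. Air-FedGA [1] combines grouping with AirComp and optimizes powers and group membership. These works fix the transmission method in advance. We optimize over transmission methods.

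### B. Over-the-air Computation under Timing Errors

Wang *et al.* [7] show that delays of whole symbols cause no rate loss in compute-and-forward. Their receiver decodes a combination of *shifted* codewords, whereas FL needs the coordinatewise sum.

Shao *et al.* [8] treat misalignment by oversampling and maximum-likelihood estimation. Razavikia *et al.* [9] recover the sum without knowing the delays. Their guarantee uses at least $2M+1$ samples per parameter for $M$ transmitters. Non-coherent schemes [10], [11] need only coarse timing and average out the resulting interference.

These are results about particular schemes. To our knowledge, no earlier work gives either a lower bound for general codes that is nearly linear in $M$, or a code of cost $o(M)$ at the accuracy considered here.

### C. Related Techniques

A logarithmically oversampled random subset spans the dense part of a matroid or polymatroid [12], [13]. Lemma 1 is an analogue of this fact for sumsets. Its proof uses the submodularity of entropy for independent sums [14]. It also borrows from Gowers, Green, Manners and Tao [15] the idea of minimizing an entropy functional and comparing the minimizer with its conditioned versions.

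Lemma 3 uses oversampling to suppress rounding errors, as in sigma-delta quantization [16]. Air-Grid combines product parity checks [17] with a grid of monomials like those used in interference alignment [18].

## III. System Model

### A. Aggregation Across Groups

There are $M$ groups of $g$ workers each. Worker $i$ of group $j$ holds a vector $\mathbf w_{j,i}\in[0,1]^q$, with aggregation weights absorbed into it. The server wants
$$\mathbf s=\sum_{j,i}\mathbf w_{j,i}.$$
We do not ask for the individual group sums. A lower bound for our task therefore also applies to mechanisms that recover them.

### B. Channel and Codes

Write $e(x)=\exp(2\pi\mathrm ix)$, and measure time in units of the inverse bandwidth. A frame has $n$ subcarriers at the frequencies $f_k=k/n-1/2$, $0\le k<n$. A delay $\tau$ acts as the unitary map
$$(S^\tau\mathbf x)_k=e(-f_k\tau)\,x_k .$$

As in [1], workers invert their channel gains. The workers of group $j$ share a real offset $\tau_j\in[0,D]$, and the server receives
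$$\mathbf y=\sum_{j=1}^M S^{\tau_j}\sum_{i=1}^g\mathbf x_{j,i}+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(0,I_n).\tag{1}$$
We do not charge for the cyclic prefix of length $D$, which is negligible as $q\to\infty$.

A *code* consists of arbitrary encoders $\mathbf w_{j,i}\mapsto\mathbf x_{j,i}\in\mathbb C^n$ with $\|\mathbf x_{j,i}\|^2\le nP$, and an arbitrary decoder $\hat{\mathbf s}(\mathbf y,\boldsymbol\tau)$. The encoders do not know the offsets. The code has *distortion* $\nu$ if
$$\mathbb E\|\hat{\mathbf s}-\mathbf s\|^2\le\nu q\quad\text{for all inputs and all }\boldsymbol\tau\in[0,D]^M.\tag{2}$$
A randomized code may use private and shared seeds, and the expectation then includes them. The *cost* of a code is $n/q$.

For $D=0$, uncoded AirComp has cost $1$ and distortion $1/P$. For any $D$, giving the groups disjoint resources has cost $M$ and distortion $M/P$.

For subsets of an abelian group, $A+B$ is the sumset and $\ell B$ is the $\ell$-fold sumset. Entropies are in nats. Throughout, $M$ exceeds a sufficiently large absolute constant.

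## IV. Lower Bound Analysis

### A. Assumptions

Let $r\ge1$ and $\Lambda$ be integers.

**Assumption 1 (Scale).** $\max\{M^r,P,\nu\}\le\Lambda\le\exp(M^2)$ and $q\ge M$.

**Assumption 2 (Large groups).** $g\ge\Lambda^{40}$.

**Assumption 3 (Unsynchronized groups).** $D\ge24M\ln\Lambda$.

**Assumption 4 (Randomness).** Either the encoders are deterministic, or $q\le\Lambda$.

### B. Analysis of the Lower Bound

We will exhibit many inputs with different sums but almost the same received signal. Three lemmas prepare the construction.

- Lemma 1 finds offsets at which the groups can jointly imitate many delayed copies of a codeword difference.
- Lemma 2 shows that a large group can repeat such an imitation many times, with either sign.
- Lemma 3 combines the delayed copies so that their signals cancel but their data do not.

For independent, finitely valued random variables in an abelian group, put
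$$J(X;U)=H(X+U)-H(U)=I(X;X+U).$$
This depends only on the two laws. If all the variables are independent, then
$$J(X;U+U')\le J(X;U)\le J(X+X';U).\tag{3}$$
The first inequality is data processing. The second holds because an independent summand cannot reduce entropy. We write $U^{*k}$ for a sum of $k$ independent copies of $U$.

**Lemma 1.** *Let $\Sigma\subset\mathbb R$ be finite and nonempty, put $\mathcal T=\Sigma+\Sigma$, and suppose $|\mathcal T|\le4|\Sigma|$. For $\alpha\in\mathcal E=[M]\times\Sigma$, let $B_\alpha$ be finite nonempty subsets of an abelian group with $\ln|\sum_\alpha B_\alpha|\le\Gamma$. Let $r\ge1$ be an integer.*

*For at least half of all $\boldsymbol\tau\in\mathcal T^M$, there are $\alpha\in\mathcal E$ and $B^*\subseteq B_\alpha$ such that*
$$\ln|B^*|\ge\ln|B_\alpha|-16\,r|\Sigma|^{1/r}\,\Gamma/M$$
*and, simultaneously for every $\sigma\in\Sigma$,*
$$B^*-B^*\subseteq\sum_{j:\ \tau_j-\sigma\in\Sigma}|\mathcal E|^{r-1}\big(B_{j,\tau_j-\sigma}-B_{j,\tau_j-\sigma}\big).\tag{4}$$

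*Proof.* Put $K=|\mathcal E|$, $\gamma=|\Sigma|^{-1/r}$ and $\lambda=\gamma M/(4r)$.

*Step 1: extremal laws.* Choose independent variables $Z_\alpha$, supported in $B_\alpha$, that minimize
$$H(Z)-\frac\lambda K\sum_\alpha H(Z_\alpha),\qquad Z=\sum_\alpha Z_\alpha .$$
A minimizer exists by compactness. Comparing with the uniform laws and using $0\le H(Z)\le\Gamma$ gives
$$\frac1K\sum_\alpha\big(\ln|B_\alpha|-H(Z_\alpha)\big)\le\frac\Gamma\lambda.\tag{5}$$

Let $U$ be any finitely valued variable. Put $V_\alpha=Z_\alpha+U^{(\alpha)}$, where the $U^{(\alpha)}$ are fresh independent copies of $U$. Given $V=(V_\alpha)_\alpha$, the $Z_\alpha$ are still independent and supported in $B_\alpha$. Minimality, averaged over $V$, therefore gives
$$I(Z;V)\le\frac\lambda K\sum_\alpha I(Z_\alpha;V_\alpha).$$
Since $V$ determines $Z+\sum_\alpha U^{(\alpha)}$, we obtain
$$J(Z;U^{*K})\le\frac\lambda K\sum_\alpha J(Z_\alpha;U)\quad\text{for every }U.\tag{6}$$

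*Step 2: geometric decay.* Put $p=|\Sigma|/|\mathcal T|\ge1/4$. Independently for each $j$, declare group $j$ active with probability $p$. If it is active, give it a uniform pair $(\sigma_j,t_j)\in\Sigma\times[r]$.

For a fixed outcome of these choices, define $U_0=0$ and
$$U_t=\sum_{j\text{ active},\ t_j\le t}Z_{j,\sigma_j}^{*K^{t-t_j}},$$
with all summands independent. In law, $U_t=U_{t-1}^{*K}+X_t$, where $X_t=\sum_{j:t_j=t}Z_{j,\sigma_j}$. Let $U_t^{-j}$ be $U_t$ with group $j$ omitted. Put
$$\delta_t=\mathbb E\,\frac1K\sum_\alpha J(Z_\alpha;U_t),$$
where the expectation is over the random choices.

Adding the summands of $X_t$ one at a time and applying (3) gives
$$\sum_{j:t_j=t}J(Z_{j,\sigma_j};U_t^{-j})\le J(X_t;U_{t-1}^{*K})\le J(Z;U_{t-1}^{*K}).\tag{7}$$
The law of $U_t^{-j}$ does not depend on the choice made for group $j$. Hence the left side of (7) has expectation
$$\frac p{r|\Sigma|}\sum_{j,\sigma}\mathbb E\,J(Z_{j,\sigma};U_t^{-j})\ \ge\ \frac{pM}r\,\delta_t\ \ge\ \frac\lambda\gamma\,\delta_t,$$
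where the first inequality uses (3).

The right side of (7) is at most $\Gamma$ for $t=1$. For $t>1$, its expectation is at most $\lambda\delta_{t-1}$ by (6). Therefore
$$\delta_r\le\frac{\gamma^r\Gamma}\lambda=\frac\Gamma{\lambda|\Sigma|}.\tag{8}$$

*Step 3: all shifts at once.* Draw $\tau_j\in\mathcal T$ and $t_j\in[r]$ uniformly and independently. For each $\sigma\in\Sigma$, call $j$ active if $\tau_j-\sigma\in\Sigma$, and give it the pair $(\tau_j-\sigma,t_j)$. For each fixed $\sigma$, these choices have exactly the distribution used in Step 2. Let $U^\sigma$ be the resulting variable $U_r$.

For uniform $\alpha$, (5) and (8) show that the nonnegative quantity
$$\ln|B_\alpha|-H(Z_\alpha)+\sum_\sigma J(Z_\alpha;U^\sigma)$$
has mean at most $2\Gamma/\lambda$. By Markov's inequality, for at least half of all $\boldsymbol\tau$, some choice of $(t_j)$ and $\alpha$ makes it at most $4\Gamma/\lambda$.

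Fix such a choice and realize the $U^\sigma$ independently. The observations $Z_\alpha+U^\sigma$ are conditionally independent given $Z_\alpha$. Together they reveal at most $\sum_\sigma J(Z_\alpha;U^\sigma)$ about it, so
$$H\big(Z_\alpha\mid(Z_\alpha+U^\sigma)_{\sigma\in\Sigma}\big)\ge\ln|B_\alpha|-4\Gamma/\lambda .$$
For some value of the observations, the conditional support $B^*$ of $Z_\alpha$ therefore has the stated size. For each $\sigma$, a difference of two points of $B^*$ is a difference of two points in the support of $U^\sigma$. This proves (4). ∎

**Lemma 2.** *Let $B_1,\dots,B_G$ be finite nonempty subsets of an abelian group with $\ln|B_1+\dots+B_G|\le\Gamma$. Let $\ell,k\ge2$ be integers with $G\ge\ell^2k^3$. Then there are $i$ and $B\subseteq B_i$ with $\ln|B|\ge\ln|B_i|-2\Gamma/k$ such that $B_1+\dots+B_G$ contains a translate of $\ell(B-B)$.*

*Proof.* Put $L=\ell k$. Let $h(u)$ be the average logarithmic size of a sum of $u$ of the sets, with distinct indices. Since $h(0)=0$ and $h(Lk)\le\Gamma$, some $u<Lk$ satisfies $h(u+1)-h(u)\le\Gamma/(Lk)$.

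Choose at random an index $i$ and $L$ disjoint sets of $u$ other indices. This is possible because $1+Lu\le G$. Let $A_1,\dots,A_L$ be the corresponding sumsets. By averaging, some choice satisfies
$$\sum_{t=1}^L\ln\frac{|A_t+B_i|}{|A_t|}\le\frac\Gamma k .$$

Start with $B'=B_i$. For $t=1,\dots,L$, choose a point $a_t\in A_t+B'$ with the most representations, and keep only those $b\in B'$ with $a_t-b\in A_t$. This step keeps at least the fraction $|A_t|/|A_t+B_i|$ of $B'$. At the end, $\ln|B'|\ge\ln|B_i|-\Gamma/k$, and $B_1+\dots+B_G$ contains a translate of $-LB'$.

In particular $|kB'|\le\exp\Gamma$. So some $a$ has at least $|B'|^k\exp(-\Gamma)$ representations as an ordered sum of $k$ elements of $B'$. Let $B$ be the set of elements occurring in these representations. Then
$$|B|\ge|B'|\exp(-\Gamma/k),\qquad -B\subseteq(k-1)B'-a .$$
Thus $\ell(B-B)$ lies in a translate of $LB'$. Being symmetric, it also lies in a translate of $-LB'$. ∎

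**Lemma 3.** *For $\Lambda\ge M$, there is a set $\Sigma\subset\mathbb R$ with*
$$|\Sigma|\le160M\ln\Lambda,\qquad|\Sigma+\Sigma|\le4|\Sigma|,\qquad\Sigma+\Sigma\subset[0,24M\ln\Lambda],$$
*and there are integers $(n_\sigma)_{\sigma\in\Sigma}$ with $\sum n_\sigma=1$ and $\sum|n_\sigma|\le\Lambda^{12}$, such that*
$$\Big|\sum_\sigma n_\sigma e(f\sigma)\Big|\le\Lambda^{-3}\qquad\text{for }1/M\le|f|\le1/2.\tag{9}$$

*Proof.* Put $b=\lceil5\log_2\Lambda\rceil\le8\ln\Lambda$, $R=2^b$ and $z=e(f/8)$. For $|f|\le1/2$ we have $|z-1|\le1/2$. Let
$$\psi(z)=\Big(\frac{1+z+\dots+z^{8M-1}}{8M}\Big)^b .$$
For $1/M\le|f|\le1/2$, the bracket has modulus at most $1/(8M|\sin(\pi f/8)|)\le1/2$. Hence $|\psi|\le1/R$ there.

The coefficients of $\psi$ form a probability vector. So $1-\psi=(z-1)\phi$, where $\phi$ has degree below $8Mb$ and coefficients in $[-1,0]$.

The function
$$\kappa(u)=\frac u{\log(1+u)}=\int_0^1(1+u)^t\,dt$$
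has real Taylor coefficients of modulus at most $1$. Let $\kappa_b$ be the sum of its first $b$ Taylor terms, and put $a(z)=\phi(z)\kappa_b(z-1)/8$. This real polynomial has degree below $9Mb$, and its coefficients have absolute sum at most $MbR$. Since $\log z=2\pi\mathrm if/8$, for $|f|\le1/2$ we have
$$|a(z)|\le2Mb,\qquad2\pi\mathrm if\,a(z)=1-\psi(z)+O(Mb/R).$$

Round the coefficients of $Ra$ to integers, obtaining $\tilde a$. Define the $n_\sigma$ by
$$\sum_\sigma n_\sigma e(f\sigma)=1-\big(e(f/R)-1\big)\tilde a(z).$$
We have $e(f/R)-1=2\pi\mathrm if/R+O(R^{-2})$ and $\tilde a(z)=Ra(z)+O(Mb)$. So the right side equals $\psi(z)+O(Mb/R)$, which proves (9).

Setting $f=0$ gives $\sum n_\sigma=1$. Also $\sum|n_\sigma|=O(MbR^2)\le\Lambda^{12}$. All the delays lie in
$$\Sigma=\{u/8+v/R:\ u\in\{0,\dots,9Mb\},\ v\in\{0,1\}\},$$
which has the three stated properties. ∎

**Theorem 1.** *There is an absolute constant $c>0$ such that, under Assumptions 1–4, every code of distortion $\nu$ satisfies*
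$$\frac nq\ge\frac{c\,M^{1-4/r}}r-1 .$$

*Proof.* We may assume $n\le qM$. Take $\Sigma$ and $(n_\sigma)$ from Lemma 3, and put $\mathcal T=\Sigma+\Sigma$. Then $\mathcal T\subset[0,D]$ and $|\Sigma|\le M^4$. Set
$$G=\Lambda^{39},\qquad\ell=\Lambda^{17},\qquad\Gamma=168(n+q)\ln\Lambda .$$
We use the volume bound that a ball of radius $\rho\sqrt d$ in $\mathbb R^d$ contains at most $(5\rho+3)^d$ integer points.

*Step 1: finite codebooks.* In each group, form $G$ bundles of $\Lambda$ workers. The remaining workers hold $\mathbf 0$, and their known signals can be subtracted. For a *label* $\mathbf w\in\{0,\dots,\Lambda-1\}^q$, give each worker of a bundle the input $\mathbf w/\Lambda$. The bundle then contributes $\mathbf w$ to $\mathbf s$ and sends a signal of norm at most $\Lambda^2\sqrt n$.

If the code is randomized, fix its seeds so that the squared error is at most $\Lambda q$ on average over the noise, independent uniform labels and uniform $\boldsymbol\tau\in\mathcal T^M$.

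Round the real and imaginary parts of each bundle's signal toward zero, to multiples of $\Lambda^{-42}$. Each bundle now has a codebook of $\Lambda^q$ pairs (signal, label) in $\mathbb C^n\times\mathbb Z^q$. Delays act on the signal only. Two facts will be used.

- **(a)** Any $\Lambda^{40}$ rounding errors have total norm at most $\Lambda^{-2}\sqrt{2n}\le\sqrt q$.
- **(b)** A sum of at most $G$ such codebooks has at most $\Lambda^{168n}\Lambda^{40q}\le\exp\Gamma$ elements.

*Step 2: weak signals carry few labels.* We claim that each group $j$ has a subset $B_j$ of one of its bundle codebooks with
$$\ln|B_j|\ge q\ln\Lambda-2\Gamma/M\tag{10}$$
and the following property. Put
$$\mathcal C(\boldsymbol\tau)=\sum_jS^{\tau_j}\,\ell(B_j-B_j).$$
For at least three quarters of all $\boldsymbol\tau\in\mathcal T^M$, if $\mathcal C(\boldsymbol\tau)$ contains $F$ elements with distinct labels and signals of norm at most $2\sqrt q$, then
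$$\ln F\le\tfrac23\,q\ln\Lambda .\tag{11}$$

To prove this, we use the code to transmit a uniformly chosen element $\mathbf c$ among these $F$ elements. Call the sum of the delayed, rounded pairs of all bundles the *total* of an input. We arrange for the total to be $A+\mathbf c$, where $A$ is independent of $\mathbf c$ and known to the receiver.

*Deterministic encoders.* Apply Lemma 2 in each group with $k=\Lambda$. This gives (10). For every $\boldsymbol\tau$, it also gives a fixed pair $A$ such that each point of $A+\mathcal C(\boldsymbol\tau)$ is the total of some input. Use an input whose total is $A+\mathbf c$. By (2), with probability at least $0.98$ the decoder's output is within $20\sqrt{\Lambda q}$ of the label of $A+\mathbf c$.

*Randomized encoders, with $q\le\Lambda$.* For at least three quarters of all $\boldsymbol\tau$, the mean squared error under uniform labels is at most $4\Lambda q$. Consider these offsets.

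Let $A_j$ be the sum of the rounded pairs of group $j$, under independent uniform labels $W_1,\dots,W_G$. Since $\sum_iI(W_i;A_j)\le H(A_j)\le\Gamma$, some bundle $i$ has $I(W_i;A_j)\le\Gamma/G$. Put $\epsilon=\sqrt{\Gamma/(2G)}$. By Pinsker's and Markov's inequalities, for at least half of the labels $\mathbf w$, conditioning on $W_i=\mathbf w$ changes the law of $A_j$ by at most $2\epsilon$ in total variation. Let $B_j$ consist of the corresponding pairs. It satisfies (10).

Translation by an element of $B_j-B_j$ changes the law of the sum of the other bundles by at most $4\epsilon$. The same therefore holds for $A_j$. Put $A=\sum_jS^{\tau_j}A_j$. For each $\mathbf c\in\mathcal C(\boldsymbol\tau)$, the laws of $A+\mathbf c$ and $A$ differ by at most
$$4M\ell\epsilon=O\big(\Lambda^{-1/2}\sqrt{\ln\Lambda}\big)\le0.01,$$
where we used $n+q\le2\Lambda^2$.

Draw $A$. Then draw an input from the uniform law conditioned on having total $A+\mathbf c$. If no such input exists, send the signal of $A$ and count an error. This procedure is within $0.01$ in total variation of using a uniform input. So, with probability at least $0.98$, the output is again within $20\sqrt{\Lambda q}$ of the label of $A+\mathbf c$.

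*Both cases.* By (a), the noiseless received signal is within $3\sqrt q$ of the signal of $A$. Hence $I(\mathbf c;\mathbf y\mid A)\le9q$. The output and $A$ determine a list of at most $(103\sqrt\Lambda)^q$ labels, which contains the label of $\mathbf c$ with probability at least $0.98$. Fano's inequality for lists gives
$$0.98\ln F\le9q+\ln2+q\ln(103\sqrt\Lambda).$$
This implies (11), because $\Lambda\ge M$ is large.

*Step 3: many labels on weak signals.* Let $B_{j,\sigma}$ be $S^\sigma B_j$, rounded as in Step 1. The count in (b) applies to these sets as well, so we may use Lemma 1. Choose $\boldsymbol\tau$ for which both Lemma 1 and (11) hold, and take the resulting set $B^*$.

At most $n_0=\lceil2n/M\rceil\le2(n+q)/M$ subcarriers satisfy $|f_k|<1/M$. Restricted to them, the signals in $B^*$ have norm at most $\Lambda^3\sqrt{n_0}$. They therefore take at most $\Lambda^{92n_0}\le\exp(2\Gamma/M)$ values. Let $B^{**}\subseteq B^*$ be a largest subset on which this restriction is constant. By (10) and Lemma 1,
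$$\ln|B^{**}|\ge q\ln\Lambda-20\,rM^{4/r}\,\Gamma/M.\tag{12}$$

Fix $\mathbf b_0\in B^{**}$. For $\mathbf b\in B^{**}$, consider the pair
$$\sum_\sigma n_\sigma S^\sigma(\mathbf b-\mathbf b_0).\tag{13}$$
Its label is that of $\mathbf b-\mathbf b_0$, since $\sum n_\sigma=1$. Its signal vanishes on the low subcarriers. By (9), the signal therefore has norm at most $2\Lambda^{-1}\sqrt n\le\sqrt q$.

We have $(M|\Sigma|)^{r-1}\le\Lambda^5$. By (4), apart from at most $2M\Lambda^5$ rounding errors,
$$S^\sigma(\mathbf b-\mathbf b_0)\in\sum_jS^{\tau_j}\,\Lambda^5(B_j-B_j).$$
The set on the right is symmetric, contains $0$, and does not depend on $\sigma$. Since $\sum|n_\sigma|\le\Lambda^{12}$, fact (a) shows that (13) is within $\sqrt q$ of an element of $\mathcal C(\boldsymbol\tau)$ with the same label.

Thus (11) applies with $F=|B^{**}|$. Combining it with (12) gives
$$\tfrac13\,q\ln\Lambda\le20\cdot168\;rM^{4/r-1}(n+q)\ln\Lambda,$$
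which is the theorem. ∎

### C. Discussions

**Corollary 1.** *Under Assumptions 1–4 with $r=\lceil\ln M\rceil$, every code has cost $\Omega(M/\ln M)$.*

This follows from $M^{4/r}\le\exp(4)$. In this regime, no change of modulation, coding or receiver improves on separate group transmissions by more than $O(\ln M)$.

**Corollary 2.** *Fix $\varepsilon>0$, $P$ and $\nu$, and put $r=\lceil5/\varepsilon\rceil$. For large $M$, if $g\ge M^{40r}$, $D\ge24rM\ln M$ and $q\ge M$, then every deterministic code has cost at least $M^{1-\varepsilon}$.*

This is Theorem 1 with $\Lambda=M^r$.

**Corollary 3.** *Fix $P$ and $\nu$. Suppose each of $N$ workers has its own offset in $[0,N]$, and $q\ge N$. For large $N$, every deterministic code has cost at least $N^{1/700}$.*

*Proof.* Put $M=\lfloor N^{1/321}\rfloor$. Restrict to offsets that are constant on each of $M$ disjoint sets of $M^{320}$ workers, and fix the inputs and offsets of the other workers. Apply Theorem 1 with $r=8$ and $\Lambda=M^8$. ∎

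## V. Problem Formulation and Algorithm Description

### A. Problem Formulation

Let $n^*(q)$ be the least frame length of a deterministic code that satisfies the power constraint and (2). We want to determine
$$\rho^*=\limsup_{q\to\infty}\frac{n^*(q)}q .$$
To match Corollary 1, about $\ln M$ transmitted symbols must share each channel dimension. Their sum must remain recoverable for every value of the offsets.

### B. The Grid Code

Put $m=\lceil2M/\ln M\rceil$ and $\mathcal G=\{0,\dots,m-1\}^M$. Let $d$ be a most frequent value of $c_1+\dots+c_M$ on $\mathcal G$. Define
$$h(c)=c_1+\dots+c_M-d,\qquad\mathcal G_0=\{c\in\mathcal G:h(c)=0\},\qquad q_0=|\mathcal G_0| .$$
Every level set of $h$ has at most $q_0$ points, and $q_0\ge m^{M-1}/M$.

Cut the model into blocks of $q_0$ parameters, indexed by $\mathcal G_0$. For a block $\mathbf w$, define a function $E_j\mathbf w$ on $\mathcal G$ by
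$$(E_j\mathbf w)(c)=\mathbf w\big(c-h(c)\mathbf e_j\big),$$
where $\mathbf e_j$ is the $j$th unit vector. The value is zero if the argument lies outside $\mathcal G$.

Thus group $j$ copies each parameter along a line in direction $j$. The function $E_j\mathbf w$ does not depend on $c_j$. It equals $\mathbf w$ on $\mathcal G_0$, and it vanishes where $|h|\ge m$.

**Algorithm 1 (Air-Grid, one block).** The block has a base frequency $\theta$, an amplitude $a$, and a real $k\times q_0$ matrix $\Phi$ with $k=\lceil q_0/M\rceil$.

1. For each $c$ with $0<|h(c)|<m$, every worker of group $j$ sends $a(E_j\mathbf w)(c)$. All groups use the same subcarrier for $c$, with frequency close to $h(c)\theta$.
2. Every worker of group $j$ also sends $a\Phi\mathbf w$, on $k$ subcarriers reserved for that group.
3. The server converts the first set of observations into Fourier coefficients of the phase-weighted sum, using (15) below.
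4. The server removes the known phases from the reserved subcarriers and adds over the groups, which estimates $\Phi\mathbf s$. It then solves for $\mathbf s$ by least squares.

To explain Step 3, first ignore the noise and suppose the frequencies are exact. Let $\mathbf s_j$ be the sum of the blocks in group $j$, and put $t_j=e(-\theta\tau_j)$. Define
$$F(c)=\prod_{l=1}^Mt_l^{-c_l}\;\sum_{j=1}^Mt_j^{h(c)}(E_j\mathbf s_j)(c).\tag{14}$$
Write $F=F_0+F_1$, where $F_0$ is the part supported on $\mathcal G_0$. The server knows $F_1$. The missing part is $F_0=Q_t\mathbf s$, where $Q_t$ is the diagonal unitary matrix with entries $\prod_lt_l^{-c_l}$.

The exponent $h(c)-c_j$ does not depend on $c_j$. Therefore **the $j$th term of (14) is constant in direction $j$, whatever the offsets are.** It follows that the unitary Fourier transform of $F$ on $\mathbb Z_m^M$ vanishes at every $\xi$ with no zero coordinate.

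Call $\xi$ *covering* if its coordinates include all $m$ residues. If $\xi$ is not covering, choose $v\in\mathbb Z_m$ such that $\xi+v\mathbf 1$ has no zero coordinate. Since $\sum_lc_l=d$ on $\mathcal G_0$,
$$\hat F_0(\xi)=e(vd/m)\,\hat F_0(\xi+v\mathbf 1)=-e(vd/m)\,\hat F_1(\xi+v\mathbf 1).\tag{15}$$
The server thus obtains all non-covering coefficients of $F_0$. Covering vectors are rare for our choice of $m$, by the coupon collector's law. This is the source of the factor $\ln M$.

As a small example of the alignment, take $M=2$ and $m=3$. Then $F(c)=u(c_1)+v(c_2)$ on a $3\times3$ grid, and the three desired sums lie on the antidiagonal. Any five of the other six entries determine $F$. Five subcarriers therefore do the work of six, for every pair of offsets.

### C. Subcarrier Assignment and Power Control

Let $N_b=\lceil q/q_0\rceil\ge8m$ be the number of blocks, padding the last one with zeros. Set
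$$n=9mq_0N_b,\qquad\theta_u=\frac{1+u/N_b}{4m}\quad(0\le u<N_b).$$
Every requested frequency $h\theta_u$ has modulus in $[1/(4m),1/2)$. Divide the band into $N_b$ equal cells. Each contains $9mq_0$ subcarriers.

For a fixed $h$, a cell contains at most $4m/|h|+1$ of the frequencies $h\theta_u$. Each is requested at most $q_0$ times.

Two requests in one cell have the same sign, and their ratio is at most $3/2$. Their values of $|h|$ therefore differ by a factor less than $3$. So the sum of $1/|h|$ over the values of $h$ that occur in a cell is at most $2$.

Each cell thus receives at most $(8m+m)q_0$ requests. Every request can be given its own subcarrier, with frequency error at most $1/N_b$. At least $7mq_0N_b$ subcarriers remain unused, which suffices for Step 2 because $Mk\le2q_0$.

Set $a^2=P/\ln M$. We choose $\Phi$ below with $\|\Phi\|\le3\sqrt M$. A worker's energy per block is then at most
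$$(2m+9M)q_0a^2\le9mq_0P,$$
so the power constraint holds.

## VI. Performance Evaluation

### A. Cost and Distortion

**Theorem 2.** *For every $g$, every finite $D$, every $P>0$ and all sufficiently large $q$, there is a choice of $\Phi$ for which Air-Grid is a deterministic linear code with*
$$\frac nq\le\frac{20M}{\ln M}\qquad\text{and distortion}\qquad\nu=\frac{M^3}P .$$

*Proof.* The cost tends to $9m$ as $q\to\infty$, which gives the first bound. It remains to choose $\Phi$ and bound the error in one block.

*Few directions are missed.* Let $\beta$ be the fraction of covering vectors. Bin occupancies are negatively associated [19], so
$$\beta\le\big(1-(1-1/m)^M\big)^m\le\exp(-M^{1/3}).$$
Let $T$ map a function on $\mathcal G_0$ to its non-covering Fourier coefficients. The matrix $I-T^*T$ is positive semidefinite, and all its diagonal entries equal $\beta$.

Let $\mathcal K$ be the span of its eigenvectors with eigenvalue above $1/2$. Then $\dim\mathcal K\le2\beta q_0\le k/100$. For the orthogonal decomposition $x=x_{\mathcal K}+x_\perp$,
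$$\|Tx\|^2\ge\tfrac12\|x_\perp\|^2.\tag{16}$$

*One matrix recovers them for all offsets.* Draw $\Phi$ with independent $\mathcal N(0,1/k)$ entries. We use the following standard bound [20, Cor. 5.35]. With probability at least $1-2\exp(-k/32)$, every unit vector $x$ in a fixed real subspace of dimension $d'$ satisfies
$$\big|\,\|\Phi x\|-1\big|\le\sqrt{d'/k}+1/4 .$$

Applied to the whole space, this gives $\|\Phi\|\le3\sqrt M$. For fixed $t$, apply it to the span of the real and imaginary parts of $Q_t^*\mathcal K$. This gives $\|\Phi Q_t^*x\|\ge\|x\|/2$ on $\mathcal K$.

Changing each phase of $t$ by at most $\delta$ changes $Q_t$ by at most $mM\delta$ in operator norm. The matrices $Q_t$ therefore have a $1/(12\sqrt M)$-net of size $M^{O(M)}$. Since $k\ge m^{M-1}/M^2$, a union bound yields a fixed $\Phi$ with
$$\|\Phi\|\le3\sqrt M,\qquad\|\Phi Q_t^*x\|\ge\tfrac14\|x\|\quad\text{for all }t\text{ and all }x\in\mathcal K .$$
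Together with (16), this gives
$$\|x\|\le4\|\Phi Q_t^*x\|+20\sqrt M\,\|Tx\|\quad\text{for all }x\text{ and }t.\tag{17}$$

*Noise.* Put $x=Q_t\mathbf s$. Steps 3 and 4 provide noisy versions of $Tx$ and $\Phi Q_t^*x$.

Each Fourier coefficient of $F_1$ has noise variance at most $2mq_0/(a^2m^M)$. By (15), the noise in $Tx$ has expected energy at most $2mq_0/a^2$. The noise in $\Phi\mathbf s$ has expected energy $Mk/a^2\le2q_0/a^2$. The total is $O(Mq_0/P)$. By (17), least squares has mean squared error $O(M^2q_0/P)$.

*Frequency errors.* These change each observation by at most $2\pi DMga/N_b$. The block decoder is linear, and its norm is bounded independently of $N_b$ and $\boldsymbol\tau$. The effect of these errors therefore tends to zero uniformly as $q\to\infty$. Since $M$ is large, the distortion is eventually at most $M^3/P$. ∎

**Corollary 4 (Optimal cost).** *Put $\Lambda=M^{\lceil\ln M\rceil}$. Suppose that*
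$$P,\nu\le\Lambda,\qquad\nu P\ge M^3,\qquad g\ge\Lambda^{40},\qquad D\ge24M\ln\Lambda .$$
*Then, for an absolute constant $c'>0$,*
$$\boxed{\ c'\,\frac M{\ln M}\ \le\ \rho^*\ \le\ 20\,\frac M{\ln M}\ }$$

*Proof.* Combine Corollary 1 and Theorem 2. ∎

### B. Scope of the Results

The results are asymptotic, and we report no experiments. Air-Grid needs blocks of size exponential in $M$. It shows that the logarithmic gain exists, but it is not a practical replacement for separate transmissions.

The lower bound concerns accurate aggregation. It requires $\nu\le g^{1/40}$, which includes the constant distortion of synchronous AirComp but not coarse estimates of the average. Its proof uses offsets that are fractions of a sample. For randomized codes, it also needs groups of size polynomial in $q$.

We have not determined the leading constant. For groups of one worker, Corollary 3 and Theorem 2 leave the exponent open.

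## VII. Conclusion

We have shown that aggregating $M$ large, mutually unsynchronized groups over the air costs $\Theta(M/\ln M)$ channel uses per parameter. Within a synchronized group, superposition saves a factor equal to the number of workers. Across unsynchronized groups, the best possible saving is of order $\ln M$. This gives an information-theoretic justification for grouped designs such as Air-FedGA, and it determines how much any change of coding can improve their aggregation cost.

## References

[1] Q. Ma, J. Zhou, X. Hou, J. Liu, H. Xu, J. Miao, and Q. Jia, "Air-FedGA: A grouping asynchronous federated learning mechanism exploiting over-the-air computation," *IPDPS*, 2025. arXiv:2507.05704.

[2] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[3] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, 2020.

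[4] C. Xie, S. Koyejo, and I. Gupta, "Asynchronous federated optimization," arXiv:1903.03934.

[5] Z. Chai *et al.*, "TiFL: A tier-based federated learning system," *HPDC*, 2020.

[6] T. Cover, R. McEliece, and E. Posner, "Asynchronous multiple-access channel capacity," *IEEE Trans. Inf. Theory*, 1981.

[7] P.-C. Wang, Y.-C. Huang, and K. R. Narayanan, "Asynchronous physical-layer network coding with quasi-cyclic codes," arXiv:1312.4003.

[8] Y. Shao, D. Gündüz, and S. C. Liew, "Federated edge learning with misaligned over-the-air computation," *IEEE Trans. Wireless Commun.*, 2022.

[9] S. Razavikia, J. Anguera Peris, J. M. B. da Silva Jr., and C. Fischione, "Blind asynchronous over-the-air federated edge learning," arXiv:2210.17469.

[10] M. Goldenbaum and S. Stańczak, "Robust analog function computation via wireless multiple-access channels," *IEEE Trans. Commun.*, 2013.

[11] M. Dahl, Z. Chen, and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453.

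[12] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Program.*, 1998.

[13] G. Călinescu, C. Chekuri, and J. Vondrák, "Disjoint bases in a polymatroid," *Random Structures & Algorithms*, 2009.

[14] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, 1983.

[15] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, 2025.

[16] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, 2003.

[17] P. Elias, "Error-free coding," *Trans. IRE Prof. Group Inf. Theory*, 1954.

[18] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

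[19] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures & Algorithms*, 1998.

[20] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.
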